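# Mixing distances for lattice random fields with Gaussian covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the stationary Gaussian field on $\mathbb Z^N$ with covariance $\exp(-|i-j|^2/s^2)$, observed without noise. We ask how far apart two sets of $m$ and $m'$ sites, of arbitrary shape, must be for the field to be nearly independent on them. As $s\to\infty$, the strong mixing coefficient falls abruptly from $1/4$ to $0$. The fall occurs at distance $s(\sqrt m+\sqrt{m'})/\sqrt2$ when $1\ll m+m'\ll s^2$, at $\frac12\sqrt N s^2\log2$ for one site against an unrestricted set, and at $\sqrt Ns^2\log 2$ for two unrestricted sets. In the last two cases we find the limit profile. We deduce the order of the best constants in the mixing conditions of spatial functional regression.

## 1. Introduction

Kernel methods for spatial data are usually studied under a bound $\chi(m,m')\psi(h)$ on the dependence between $m$ sites and $m'$ other sites at distance $h$. Dabo-Niang, Rachdi and Yao [7] prove the consistency of functional kernel regression under such a bound. They then use it to choose which sites enter their estimator, and test the procedure on curves built from Gaussian fields with covariance proportional to $\exp(-|i-j|^2/s^2)$. In that experiment, sites with negligible covariance are regarded as nearly independent. This suggests that the field mixes at distance of order $s$. We ask at what distance it really mixes, and what part the numbers of sites $m,m'$ play.

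For Gaussian sequences, mixing between past and future is a classical subject, governed by polynomial approximation and Hankel operators [12, 15]. For stationary fields, Bradley [5] showed that unrestricted strong mixing is equivalent to mixing in maximal correlation. The standard quantitative bound [9, Section 2.1] divides the tail sum of the covariance by the minimum of the spectral density. For our field it gives mixing beyond about $\frac\pi2\sqrt Ns^2$. It has no matching lower bound and does not involve $m$ or $m'$.

Several features of this covariance are known. Its Cholesky factor on a grid is explicit [14]. Clark, Livezey and Bouchard [6] computed the information shared by the adjacent past and future on $\mathbb Z$. In continuous space the field can be predicted across empty balls [16, 13]. We know of no determination of the mixing distance for sets of arbitrary shape, nor of its dependence on their sizes.

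We obtain the following distances as $s\to\infty$.

| Sizes of the two sets | Mixing distance | Width of the transition |
|---|---|---|
| $1\ll m+m'\ll s^2$ | $s(\sqrt m+\sqrt{m'})/\sqrt2$ | $o(s\sqrt{m+m'})$ |
| one site, unrestricted | $\frac12\sqrt N\,s^2\log2$ | $s$ |
| both unrestricted | $\sqrt N\,s^2\log 2$ | $s^{2/3}$ |

The main difficulty is that the sets may be scattered or interlaced. We show that, asymptotically, consecutive sites on a line are the worst case in the first row, and two diagonal half-spaces are the worst case in the third.

Section 2 fixes the notation and Section 3 states the results. Section 4 applies them to the model of [7], Section 5 discusses their limits, and the proofs are in the Appendix.

## 2. General setting

Fix $N\ge1$. Write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and maximum norms of a vector. Let $(G_i)_{i\in\mathbb Z^N}$ be centred and Gaussian, with
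$$\operatorname{Cov}(G_i,G_j)=\exp(-|i-j|^2/s^2).$$
Throughout,
$$d=s^2\log 2,\qquad w=\tfrac12s^{2/3}.$$

### 2.1. Spatial dependence measures

For finite $E,E'\subset\mathbb Z^N$, let $\alpha(E,E')$ be the supremum of $|P(B\cap B')-P(B)P(B')|$ over events $B\in\sigma(G_i,i\in E)$ and $B'\in\sigma(G_j,j\in E')$. Let $\rho(E,E')$ be the largest correlation between linear combinations of the two families.

Denote by $\alpha_s(m,m';h)$ and $\rho_s(m,m';h)$ their suprema over sets with at most $m$ and $m'$ sites, at Euclidean distance at least $h$. The value $m=\infty$ means no restriction. The mixing assumption of [7] reads
$$\alpha_s(m,m';h)\le C\,\chi(m,m')\,h^{-\theta}\qquad\text{for all finite } m,m'\text{ and } h\ge1,\tag{2.1}$$
where $\chi$ is $1$, $\min(m,m')$ or $(m+m'+1)^\beta$ with $\beta\ge1$.

The following consequence of Borell's theorem [3] lets us work with $\rho$.

**Lemma 1.** *For two jointly Gaussian vectors, $\alpha=(2\pi)^{-1}\arcsin\rho$.*

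### 2.2. The Airy profile

Let $\mathcal A(x)$ be the norm of the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(x+a+b)$. This operator is the unitary convolution by $\operatorname{Ai}$, compressed from $(-\infty,-x/2]$ to $[x/2,\infty)$. Hence $\mathcal A$ is nonincreasing and $\mathcal A(-\infty)=1$. Its Hilbert–Schmidt norm shows that $\mathcal A$ is continuous and $\mathcal A(+\infty)=0$.

## 3. Main results

### 3.1. Sets of limited size

**Theorem 2.** *Let $m,m'$ be finite and $h_*=s(\sqrt m+\sqrt{m'})/\sqrt2$.*

*(i) There is $C=C(N)$ such that, for all $s>0$ and $h\ge h_*$,*
$$\rho_s(m,m';h)\le C(m+m')^N\exp\big(-(h-h_*)^2/16s^2\big).$$

*(ii) Suppose $m+m'\to\infty$ and $m+m'=o(s^2)$. Then for every $\varepsilon\in(0,1)$,*
$$\alpha_s(m,m';(1-\varepsilon)h_*)\to\tfrac14,\qquad \alpha_s(m,m';(1+\varepsilon)h_*)\to0 .$$

### 3.2. One site against the rest of the lattice

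The next result gives the kriging variance at the centre of a spherical hole in the lattice.

**Theorem 3.** *Let $x\in\mathbb R$, $h=\frac12\sqrt N d+xs$, and let $Z$ be standard normal in $\mathbb R^N$. As $s\to\infty$,*
$$\operatorname{Var}\big(G_0\mid G_j,\ |j|\ge h\big)=1-\rho_s(1,\infty;h)^2\longrightarrow P\big(|Z|_1<\sqrt{8N}\,x\big).$$

### 3.3. Unrestricted sets

**Theorem 4.** *For every $x\in\mathbb R$, as $s\to\infty$,*
$$\alpha_s\big(\infty,\infty;\ \sqrt N d+N^{-1/6}xw\big)\longrightarrow\frac1{2\pi}\arcsin\mathcal A(x).$$
*Moreover, there is $C=C(N)$ such that for all large $s$ and all $h>0$,*
$$\rho_s(\infty,\infty;h)\le C\exp\big(-(h/\sqrt N-d)/w\big).\tag{3.1}$$

**Corollary 5.** *Fix $\theta>0$ and let $C_s$ be the smallest constant in (2.1). As $s\to\infty$:*

1. *if $\chi\equiv1$, then $C_s\sim\frac14(\sqrt Ns^2\log2)^\theta$;*
2. *if $\chi=\min(m,m')$, then $C_s\asymp s^{2\theta}$;*
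3. *if $\chi=(m+m'+1)^\beta$, then $C_s\asymp s^{\max(\theta,\,2\theta-2\beta)}$.*

## 4. Application to the functional simulation model

The experiment of [7] uses
$$X_i(t)=A_i(t-\tfrac12)^2+B_i,\qquad Y_i=4A_i^2+\varepsilon_i .$$
Take three independent copies of $G$ with a common scale $s$. Let $A_i$ and $\varepsilon_i$ be measurable functions of the first and third copies at site $i$. Let $B_i$ be a nonconstant affine function of the second.

Then the field $(X_i,Y_i)$ has exactly the coefficients $\alpha_s$. They are at least $\alpha_s$ because $X_i(\frac12)=B_i$. They are at most $\alpha_s$ by Lemma 1, since the three copies together have the same $\rho$ as one copy. All statements about $\alpha_s$ therefore hold for this functional field.

**Remark 6.** Mixing on the scale of the correlation length would mean $C_s=O(s^\theta)$. By Corollary 5, this never holds for $\chi\equiv1$ or $\chi=\min(m,m')$. For $\chi=(m+m'+1)^\beta$ it holds exactly when $\theta\le2\beta$, whereas Theorem 4 of [7] requires $\theta>N(1+2\beta)$. So the mixing hypotheses of [7] hold for each large $s$, but not uniformly in units of the correlation length.

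**Remark 7.** The estimator of [7] discards the sites outside a neighbourhood of the target. By Theorem 3, as $s\to\infty$, the Gaussian field outside a ball of radius at most $\frac12\sqrt Nd$ still determines its value at the centre, up to a vanishing error.

## 5. Conclusion and discussion

The mixing distance grows like the square root of the number of sites and saturates at order $s^2$. We have not found its sharp constant for finite cardinalities of order $s^2$ or more.

Two qualifications matter in applications. First, exact observation is essential. Adding white noise of variance $\tau^2$ gives $\rho\le\tau^{-2}\sum_{|k|\ge h}e^{-|k|^2/s^2}$, and so a distance $O(s\sqrt{\log s})$ for fixed $\tau$.

Second, the variance of a kernel sum involves only pairs of sites. By Gebelein's inequality it exceeds its i.i.d. value by a factor at most $\sum_ke^{-|k|^2/s^2}\asymp s^N$. Our results therefore describe prediction and the limits of arguments based on (2.1). They do not give a slower rate for the kernel estimator.

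## 6. Appendix

**Proof of Lemma 1.** Assume $\rho>0$. Pass to canonical variables $V,V'$, padded to equal dimension, whose coordinates have correlations $\rho_l\le\rho$. Then $V'$ can be obtained by independent randomization of a standard vector $V''$ whose coordinates all have correlation $\rho$ with those of $V$. So it suffices to bound $\alpha$ for $(V,V'')$.

Borell's theorem says that, among sets of given Gaussian measures, $P(V\in B,V''\in B')$ is largest for parallel half-spaces. For these, the covariance of the indicators is the integral over $r\in[0,\rho]$ of the bivariate normal density with correlation $r$. This is at most $\int_0^\rho(2\pi\sqrt{1-r^2})^{-1}dr$. Negative covariances are handled by complementation. The signs of the first canonical pair give equality. ∎

### 6.1. Notation and technical lemmas

We identify a sequence $F$ on $\mathbb Z^N$ with $\sum F_kz^k$. Thus $FF'$ is a convolution, and we write $F\odot F'$ for the termwise product. The norms $\|F\|$ and $\|F\|_1$ are the $\ell^2$ and $\ell^1$ norms of the coefficients, and $\|F\|_\infty$ is the supremum on the torus. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

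For $F$ in one variable and $\sigma\in\{\pm1\}^N$, put $\tilde F(z)=F(1/z)$ and $F^\sigma(z)=\prod_lF(z_l^{\sigma_l})$. Write $F^\pm$ when $\sigma=\pm\mathbf 1$.

Let $q=e^{-1/s^2}$ and $\nu_j=q^{2j+1}$. Jacobi's triple product gives
$$\sum_{k\in\mathbb Z}q^{k^2}z^k=g\tilde g,\qquad g(z)=c_q\prod_{j\ge0}(1+\nu_jz),\quad c_q>0 .$$
So $f=g^\sigma g^{-\sigma}$ is the spectral density, and
$$\operatorname{Cov}\Big(\sum P_iG_i,\sum Q_jG_j\Big)=\langle fP,Q\rangle .$$
Both $g$ and $1/g$ have absolutely convergent power series. Hence multiplication by $g^\sigma$ is a bijection of $\ell^2(\{k:\sigma\cdot k\ge c\})$ for every $c$. On the circle, put $U=g/|g|$ and $\phi=U^2=g/\tilde g$.

The saddle point computation below is the one familiar from the edge of random plane partitions [10, 8].

**Lemma 8.** *Let $s$ be large. For $|\zeta|\le1$ we have $\phi(e^\zeta)=e^{\Lambda(\zeta)}$, where*
$$\Lambda(\zeta)=d\zeta+\tfrac13(w\zeta)^3+O(|\zeta|+s^2|\zeta|^5),\qquad \Lambda'(\zeta)=d+O(1+s^2|\zeta|^2).\tag{6.1}$$
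*With $t=(k-d)/w$, we have $w\phi_k-\operatorname{Ai}(t)\to0$ locally uniformly in $t$, and for all $k$,*
$$|\phi_k|\le Cw^{-1}e^{-2t-|t|}.\tag{6.2}$$

*Proof.* Take $\Lambda(\zeta)=\sum_j[\log(1+\nu_je^\zeta)-\log(1+\nu_je^{-\zeta})]$. It is odd, and its derivatives are $O(s^2)$ on $|\zeta|\le 1$. Comparison with integrals gives
$$\Lambda'(0)=\sum_j\frac{2\nu_j}{1+\nu_j}=d+O(1),\qquad \Lambda'''(0)=\sum_j\frac{2\nu_j(1-\nu_j)}{(1+\nu_j)^3}=\frac{s^2}4+O(1).$$
This proves (6.1).

Let $r=b/w$ with $b\in\{1,3\}$. Put $S=\sin^2(\lambda/2)$ and $b_j^\pm=\operatorname{sech}^2\big(\frac12((2j+1)s^{-2}\mp r)\big)$, so that $b_j^+\ge b_j^-$. Then
$$\frac{|\phi(e^{r+i\lambda})|^2}{\phi(e^r)^2}=\prod_j\frac{1-b_j^+S}{1-b_j^-S}\le\exp\Big(-S\sum_j(b_j^+-b_j^-)\Big).$$
The last sum equals $2s^2\tanh(r/2)+O(1)\ge cw^2$. Hence $|\phi(e^{r+i\lambda})|\le Ce^{dr-cw^2\lambda^2}$ for $|\lambda|\le\pi$.

Cauchy's formula on $|z|=e^r$ gives $|\phi_k|\le Cw^{-1}e^{-bt}$, and the two values of $b$ give (6.2). After substituting $\lambda=\xi/w$, dominated convergence gives the limit $\frac1{2\pi}\int e^{(b+i\xi)^3/3-t(b+i\xi)}d\xi=\operatorname{Ai}(t)$. ∎

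Put $\eta_n=\sum_{k\ge n}|\phi_k|$. By (6.2), $\eta_n\le Ce^{-(n-d)/w}$. The next lemma uses the classical method of Baxter [1].

**Lemma 9.** *If $n\ge1$ and $\eta_n\le1/4$, there is a real polynomial $p$ of degree less than $n$, with no zero in the closed unit disc, such that $\|p/g-1\|_\infty\le2\eta_n$.*

*Proof.* Let $\Pi_{\ge n}$ and $\Pi_{<0}$ be the truncations to the indicated powers. Seek $u\in\ell^1([n,\infty))$ and $v\in\ell^1((-\infty,-1])$ with
$$u=\Pi_{\ge n}(\phi-\phi v),\qquad v=-\Pi_{<0}(\tilde\phi u).$$
Only coefficients $\phi_k$ with $k\ge n$ occur. The system is therefore a contraction with ratio at most $\eta_n$, and its solution satisfies $\|u\|_1+\|v\|_1\le2\eta_n$. Set
$$p=g(1-\tilde\phi u-v)=\tilde g(\phi-u-\phi v).$$
The first expression has no negative powers, and the second has no powers $\ge n$. The first also gives the bound. The maximum principle applied to $p/g-1$ excludes zeros. ∎

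### 6.2. Proof of Theorem 2

Let $\mathcal F$ be the Fock space of entire functions on $\mathbb C^N$, with squared norm $\pi^{-N}\int|F|^2e^{-|z|^2}$. Its normalized reproducing kernels are $k_a(z)=e^{\langle z,a\rangle-|a|^2/2}$. The map $G_j\mapsto k_{\sqrt2j/s}$ is isometric. For finite $A\subset\mathbb C^N$, let $\Pi_A$ be the projection onto the span of the $k_a$, $a\in A$.

We use Hörmander's theorem [11, Theorem 2.2.1′] in the following form. If $\Psi-c|z|^2$ is plurisubharmonic with $c>0$, and $\kappa$ is smooth with $\int|\bar\partial\kappa|^2e^{-\Psi}<\infty$, then there is $v$ such that
$$\bar\partial v=\bar\partial\kappa,\qquad\int|v|^2e^{-\Psi}\le\frac2c\int|\bar\partial\kappa|^2e^{-\Psi}.$$
Weights with logarithmic poles are standard in Fock space interpolation [2], where a point of multiplicity $m$ occupies a disc of radius $\sqrt m$ [4]. Here we average such weights over $m$ hyperplanes.

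**Lemma 10.** *If $\operatorname{Card}A\le m$, then $\|\Pi_Ak_z\|^2\le C\sqrt m\,\exp\big(-\frac12(\operatorname{dist}(z,A)-\sqrt m)_+^2\big)$.*

*Proof.* The Weyl translations are unitary, so we may take $z=0$ and $k_0=1$. Put $\varrho=\sqrt m+1$ and $r=\operatorname{dist}(0,A)-\varrho$. We may assume $r\ge2$.

Let $\Theta(t)=\log t+1-t$ on $[0,1]$, and $\Theta(t)=0$ for $t\ge 1$. The function $\Theta(|\zeta|^2)+|\zeta|^2$ is convex and increasing in $\log|\zeta|$, hence subharmonic. Define
$$\Psi(z)=|z|^2+\sum_{a\in A}\Theta\big(|\langle z-a,\,a/|a|\rangle|^2/\varrho^2\big).$$
This weight has four properties:

- $\Psi-c|z|^2$ is plurisubharmonic for $c=1-m/\varrho^2\ge1/\varrho$;
- $\Psi\le|z|^2$ everywhere;
- $\Psi=|z|^2$ on $\{|z|\le r\}$;
- $e^{-\Psi}$ is not integrable near any $a\in A$.

Choose a smooth $\kappa:\mathbb C^N\to[0,1]$ equal to $1$ on $|z|\le r-1$ and to $0$ on $|z|\ge r$, with gradient at most $2$. Let $v$ be Hörmander's solution. Then $F=\kappa-v$ belongs to $\mathcal F$. It vanishes on $A$, because $v$ is holomorphic near $A$ and $|v|^2e^{-\Psi}$ is integrable. Thus $\Pi_AF=0$ and
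$$\|\Pi_A1\|^2\le\|1-F\|^2\le C\varrho\int_{|z|\ge r-1}e^{-|z|^2}.$$
This implies the claim. ∎

**Part (i).** Let $A,A'$ be the images of $E,E'$ under $j\mapsto\sqrt2j/s$. Their distance is at least $\sqrt m+\sqrt{m'}+2t$, where $t=(h-h_*)/(\sqrt2s)$.

A unit vector $F$ in the range of $\Pi_A$ satisfies $|F(z)|^2e^{-|z|^2}\le\|\Pi_Ak_z\|^2$. By Lemma 10, its mass on $\Omega_A=\{\operatorname{dist}(z,A)\ge\sqrt m+t\}$ is at most
$$Cm^{3/2}\int_t^\infty(\sqrt m+u)^{2N-1}e^{-u^2/2}du\le Cm^{N+1}e^{-t^2/4}.$$
The same holds for $A'$ with $m'$. Since $\Omega_A\cup\Omega_{A'}=\mathbb C^N$, the Cauchy–Schwarz inequality on these two regions gives $\rho(E,E')\le C(m+m')^Ne^{-t^2/8}$.

**Part (ii).** The second limit follows from (i). For the first, we restrict the field to a coordinate axis and prove:

> If $m\to\infty$, $m=o(s^2)$ and $1\le k\le(1-\varepsilon)s\sqrt{m/2}$, then $\operatorname{Var}(G_{-k}\mid G_0,\dots,G_{m-1})\to0$.

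Let $b=q^{-2}$ and $D_a(i)=\prod_{0\le l<a}(b^i-b^l)$. Newton's interpolation formula at the nodes $1,b,b^2,\dots$ gives
$$b^{ij}=\sum_{a\le j}\frac{D_a(i)D_a(j)}{D_a(a)}\qquad(j\ge0,\ i\in\mathbb Z).$$
Also $\operatorname{Cov}(G_i,G_j)=q^{i^2+j^2}b^{ij}$. So the $a$-th Gram–Schmidt variable of $G_0,G_1,\dots$ has covariance $q^{i^2}D_a(i)/\sqrt{D_a(a)}$ with $G_i$. Let $\lambda_a\le1$ be the square of this covariance at $i=-k$. Then
$$\operatorname{Var}(G_{-k}\mid G_0,\dots,G_{m-1})=\sum_{a<k}g_a^2+\sum_{a\ge m}\lambda_a,\qquad \frac{\lambda_{a+1}}{\lambda_a}=\frac{q^2(1-q^{2(a+k)})^2}{1-q^{2a+2}} .$$
The first sum is $\operatorname{Var}(G_{-k}\mid G_j,\ j\ge0)$, as the isometry $\sum P_jG_j\mapsto gP$ shows. Euler's identity gives $g_{a+1}/g_a=q^{2a+1}/(1-q^{2a+2})$, which is at least $2$ for $a+1\le s^2/8$. Since $g_a\le1$ and $k=o(s^2)$, the first sum tends to $0$.

Put $\delta=\varepsilon/10$. For $(1-\varepsilon)m\le a\le\delta s^2$ and large $s$,
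$$\frac{\lambda_{a+1}}{\lambda_a}\le\frac{2(a+k)^2}{(1-\delta)as^2}\le\frac{2\delta+o(1)+1-\varepsilon}{1-\delta}\le1-\frac\varepsilon2 .$$
For $a\ge\delta s^2$ the ratio is at most $q^2$. Indeed $q^{2k}\to1$, so
$$(1-q^{2(a+k)})^2\le1-q^{2(a+k)}(2-e^{-2\delta})\le1-q^{2a+2}.$$
Hence $\sum_{a\ge m}\lambda_a\le C_\varepsilon(1-\varepsilon/2)^{\varepsilon m}+C_\varepsilon s^2(1-\varepsilon/2)^{\delta s^2/2}\to0$. The displayed statement follows.

Now place $m$ consecutive sites to the right of $0$, starting at distance $\lfloor(1-\varepsilon/2)s\sqrt{m/2}\rfloor$. Place $m'$ sites to the left in the same way. If one cardinality stays bounded along a subsequence, use $\{0\}$ for that set instead. The sets are eventually at distance at least $(1-\varepsilon)h_*$, and both spans approximate $G_0$. So $\rho\to1$, and Lemma 1 concludes. ∎

### 6.3. Proof of Theorem 3

Represent $\sum P_jG_j$ by $\sqrt fP\in\ell^2$. The conditional variance is the squared distance from $\sqrt f$ to $\mathcal H=\sqrt f\,\ell^2(\{|j|\ge h\})$.

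For a function $\psi$ on $\mathbb R^N$, put $\psi_{[s]}=(s^{-N/2}\psi(k/s))_{k\in\mathbb Z^N}$. Let $\gamma(t)=(4/\pi)^{N/4}e^{-2|t|^2}$, so that $\gamma^2$ is the density of $Z/\sqrt8$. Poisson summation gives $\|\sqrt f-\gamma_{[s]}\|\to0$.

If $\psi\in C_c^\infty$, then $\|(1-z_l)\psi_{[s]}\|=O(1/s)$ for each $l$. So the spectral mass of $\psi_{[s]}$ outside $|\lambda|\le s^{-3/4}$ tends to $0$. Since $U(e^{i\lambda})=e^{\Lambda(i\lambda)/2}$, (6.1) yields
$$\big\|(U^\sigma-z^{\lfloor d/2\rfloor\sigma})\psi_{[s]}\big\|\to0.\tag{6.3}$$

*(a) Let $\psi\in C_c^\infty$ be supported in $\{\sigma\cdot t>\sqrt Nx\}$.* For large $s$, the sequence $y=z^{\lfloor d/2\rfloor\sigma}\psi_{[s]}$ is supported in $\{\sigma\cdot k\ge\sqrt Nh\}$, and so is $y/g^\sigma$. This half-space lies in $\{|k|\ge h\}$. Hence $y/U^\sigma=\sqrt f\,y/g^\sigma$ belongs to $\mathcal H$. By (6.3), $\operatorname{dist}(\psi_{[s]},\mathcal H)\to0$.

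*(b) Let $\psi\in C_c^\infty$ be supported in $\{|t|_1<\sqrt Nx\}$.* Take $p$ from Lemma 9 with $n=\lceil d+s^{3/4}\rceil$, so that $\eta_n\to0$. Put $y=z^{-\lfloor d/2\rfloor\mathbf 1}p^+\psi_{[s]}$. Each $k$ in its support satisfies $|k_l|\le d/2+s|t_l|+O(s^{3/4})$ for some $t\in\operatorname{supp}\psi$. Therefore, for large $s$,
$$|k|^2\le Nd^2/4+ds|t|_1+O(s^{11/4})<h^2 .$$
So $y/\sqrt f\perp\mathcal H$. Moreover $y/\sqrt f=(p/g)^+U^+z^{-\lfloor d/2\rfloor\mathbf 1}\psi_{[s]}$, which is within $o(1)$ of $\psi_{[s]}$ by (6.3).

The half-spaces in (a) cover $\{|t|_1>\sqrt Nx\}$. By a partition of unity, the restriction of $\gamma$ to this region is an $L^2$ limit of finite sums of functions of type (a). Its restriction to the complement is an $L^2$ limit of functions of type (b). Hence $\operatorname{dist}(\sqrt f,\mathcal H)^2\to\int_{|t|_1<\sqrt Nx}\gamma^2$. ∎

### 6.4. Proof of Theorem 4

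With $p$ from Lemma 9, put $T=p^+p^-$. Then
$$\|T/f-1\|_\infty\le C\eta_n,\qquad T_k=0\ \text{ for }|k|_\infty\ge n.\tag{6.4}$$
Choose $n=\lfloor h/\sqrt N\rfloor$. If $P$ and $Q$ have supports at distance at least $h$, then $\langle TP,Q\rangle=0$. So $\rho\le C\eta_n$, which proves (3.1). When Lemma 9 does not apply, (3.1) is trivial for $C$ large enough.

From now on $h=\sqrt Nd+N^{-1/6}xw$ and $y=N^{1/3}x$, so that $\sqrt Nh=Nd+yw$. We use the scales
$$\delta=\lceil s^{1/2}\rceil\ \ll\ w\ \ll\ \ell=\lceil s^{3/4}\rceil\ \ll\ L=\lceil s^{7/8}\rceil .$$

#### Half-spaces

For an integer $H$, let $R_s(H)$ be the maximal correlation between the half-spaces $\{\mathbf 1\cdot a\le0\}$ and $\{\mathbf 1\cdot b\ge H\}$. We have $\langle fP,Q\rangle=\langle\phi^+g^-P,g^+Q\rangle$. Hence $R_s(H)$ is the norm of convolution by $\phi^+$, compressed from the first half-space to the second.

Let $K$ be the restriction of the sequence $\phi^+$ to $\{\mathbf 1\cdot k\ge Nd+(y-1)w\}$. By (6.2),
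$$|K_k|\le Cw^{-N}e^{-|k-d\mathbf 1|_1/w}.\tag{6.5}$$

**Lemma 11.** *If $H=Nd+yw+O(1)$, then $R_s(H)\to\mathcal A(x)$. Also $\|K-z^jK\|_1\to0$, uniformly for $|j|_\infty\le2\delta$.*

*Proof.* Let $\mathcal K(t)=\prod_l\operatorname{Ai}(t_l)\,1_{\{\mathbf 1\cdot t\ge y-1\}}$ and
$$e_s(t)=\max\{|w^NK_k-\mathcal K(t)|:\ |k-d\mathbf 1-wt|_\infty\le3\delta\}.$$
By Lemma 8, (6.5) and dominated convergence, $\int e_s\to0$. The second assertion follows, since $\|K-z^jK\|_1\le2\int e_s$.

Let $R(y')$ be the norm of convolution by $\prod_l\operatorname{Ai}(t_l)$, compressed from $\{\mathbf 1\cdot t\le0\}$ to $\{\mathbf 1\cdot t\ge y'\}$. This convolution is the Fourier multiplier $\exp(\frac i3\sum\xi_l^3)$. Write $\xi=u\mathbf 1+v$ with $v\perp\mathbf 1$. Then
$$\sum\xi_l^3=Nu^3+3u|v|^2+\sum v_l^3 .$$
Take the Fourier transform parallel to the hyperplane. For each $v$ we obtain, up to a unimodular constant, convolution in $\tau=\mathbf 1\cdot t$ by $N^{-1/3}\operatorname{Ai}(N^{-1/3}(\tau+|v|^2))$. Since $\mathcal A$ is continuous and nonincreasing,
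$$R(y')=\sup_v\mathcal A\big(N^{-1/3}(y'+|v|^2)\big)=\mathcal A(N^{-1/3}y').$$

Now identify sequences isometrically with step functions of mesh $1/w$, and shift the second half-space by $-\lfloor d\rfloor\mathbf 1$. The operator defining $R_s(H)$ becomes an integral operator whose kernel differs from $\mathcal K(t'-t)$ by at most $e_s(t'-t)$. The two stepped half-spaces have boundaries within $O(1/w)$ of $\{\mathbf 1\cdot t=0\}$ and $\{\mathbf 1\cdot t'=y\}$. Young's inequality gives
$$R(y+\varepsilon)-o(1)\le R_s(H)\le R(y-\varepsilon)+o(1)$$
for each $\varepsilon\in(0,1)$. Let $\varepsilon\to0$. ∎

For $H=\lceil\sqrt Nh\rceil$ the half-spaces are at distance at least $h$. Therefore $\liminf\rho_s(\infty,\infty;h)\ge\mathcal A(x)$.

#### Arbitrary sets

Fix a large $M$. Put $n=\lceil d+Mw\rceil$ and $\eta=\eta_n\le Ce^{-M}$. Take $p$ from Lemma 9 and set $\vartheta=p/\tilde p$. Then $\vartheta_k=0$ for $k\ge n$, and $\|\vartheta-\phi\|_\infty\le C\eta$.

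Let $\operatorname{dist}(E,E')\ge h$. Let $P,Q$ be supported on $E,E'$, with $\|\sqrt fP\|=\|\sqrt fQ\|=1$. Below, $s$ is large in terms of $M$, and constants depend only on $N$ and $x$. The terms $o(1)$ are uniform in $E,E',P,Q$.

From $k_l^2\ge h^2-(N-1)|k|_\infty^2$ we get, for $w\le t\le d$,
$$|k|\ge h\ \text{ and }\ |k|_\infty\le d+t\quad\Longrightarrow\quad|k_l|\ge d-Ct\ \text{ for all }l.\tag{6.6}$$
Call $(i,j)\in E\times E'$ a *$\sigma$-pair* if $|j-i-d\sigma|_\infty\le\ell$. By (6.6), every pair with $|j-i|_\infty<n$ is a $\sigma$-pair for exactly one $\sigma$.

**Step 1: decomposition along the diagonals.** Let $E_\sigma\subset E$ and $E'_\sigma\subset E'$ be the sets of sites that occur in $\sigma$-pairs. Put
$$\kappa_\sigma(a)=\min\big\{1,\ (3-\operatorname{dist}_\infty(a,E_\sigma)/\ell)_+\big\},$$
and define $\kappa'_\sigma$ from $E'_\sigma$ in the same way. Let
$$u_\sigma=\kappa_\sigma\odot(p^{-\sigma}P),\qquad v_\sigma=\kappa'_\sigma\odot(p^\sigma Q).$$
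Their norms are at most $1+C\eta$. In Steps 1 and 2 we take $\sigma=\mathbf 1$ and drop the subscript. The other cases follow by reflecting coordinates.

Suppose $\kappa(a)\ne0$, $i\in E$ and $p^+_{i-a}\ne0$. Some $j_0\in E'$ satisfies $|j_0-a-d\mathbf 1|_\infty\le4\ell$. The coordinates of $j_0-i$ then lie in $[-5\ell,d+4\ell]$, so by (6.6) they are at least $d-C\ell$. Hence $0\le i-a\le C\ell\mathbf 1$.

Symmetrically, $0\le b-j\le C\ell\mathbf 1$ whenever $\kappa'(b)\ne0$, $j\in E'$ and $p^+_{b-j}\neq0$. In particular,
$$\operatorname{supp}u\subset E-[0,C\ell]^N,\qquad\operatorname{supp}v\subset E'+[0,C\ell]^N.\tag{6.7}$$

Let $I=[0,L)^N$, $J=n\mathbf 1+[-2\ell,L+2\ell)^N$ and
$$\omega_k=L^{-N}\operatorname{Card}\{a\in I\cap\mathbb Z^N:\ a+k\in J\}.$$
This window equals $1$ for $|k-n\mathbf 1|_\infty\le2\ell$ and vanishes for $|k-n\mathbf 1|_\infty\ge L+2\ell$. We claim that
$$\sum_{\mathbf 1\text{-pairs}}P_iQ_jT_{j-i}=\langle(\omega\odot\vartheta^+)u,v\rangle.\tag{6.8}$$
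The right side expands as
$$\sum_{i,j}P_iQ_j\sum_{a,b}\kappa(a)\kappa'(b)\,\omega_{b-a}\;p^+_{i-a}\,\vartheta^+_{b-a}\,p^+_{b-j}.$$
In a nonzero term, the bounds just proved give $0<j-i<n\mathbf 1$, so $(i,j)$ is a $\mathbf 1$-pair.

Conversely, suppose $(i,j)$ is a $\mathbf 1$-pair and $p^+_{i-a}\vartheta^+_{b-a}p^+_{b-j}\ne0$. Then $i-a$ and $b-j$ are nonnegative, and their sum $(b-a)-(j-i)$ is at most $2\ell\mathbf 1$. Also $(d-\ell)\mathbf 1\le b-a<n\mathbf 1$. So the three cutoffs equal $1$. The inner sum is then $T_{j-i}$, because $T=(p^-)^2\vartheta^+$. This proves (6.8).

**Step 2: each diagonal is controlled by half-spaces.** For any bounded multiplier $F$,
$$\langle(\omega\odot F)u,v\rangle=L^{-N}\sum_{c\in\mathbb Z^N}\big\langle F(1_{c+I}\odot u),\,1_{c+J}\odot v\big\rangle,\tag{6.9}$$
and the Cauchy–Schwarz inequality gives
$$L^{-N}\sum_c\|1_{c+I}\odot u\|\,\|1_{c+J}\odot v\|\le(1+4\ell/L)^{N/2}\|u\|\,\|v\|.\tag{6.10}$$
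So we may replace $\vartheta$ by $\phi$ in (6.8), at a cost $O(\eta)$.

Let $a,b$ belong to the two right-hand sets in (6.7), with $\omega_{b-a}>0$. Then $b-a\ge j-i>0$ for some $(i,j)\in E\times E'$, so $|b-a|\ge h$. The component of $b-a$ orthogonal to $\mathbf 1$ is $O(L)$, and $L^2=o(h)$. Hence
$$\mathbf 1\cdot(b-a)\ge H:=\lceil\sqrt Nh\rceil-1.\tag{6.11}$$
We may therefore replace $\phi^+$ by $K$. By (6.5), $\|K-\omega\odot K\|_1\to0$, so we may also remove the window at a cost $o(1)$.

Let $\mu(z)=\delta^{-1}(1+z+\dots+z^{\delta-1})$, and put $\hat u=\mu^-u$ and $\hat v=\mu^+v$. These satisfy (6.7) with a larger constant, and so (6.11) applies to them too. Lemma 11 gives $\|K-K(\mu^-)^2\|_1\to0$. Consequently,
$$\langle(\omega\odot\phi^+)u,v\rangle=\langle Ku,v\rangle+o(1)=\langle K\hat u,\hat v\rangle+o(1)=\langle(\omega\odot\phi^+)\hat u,\hat v\rangle+o(1).$$
Apply (6.9) to the last expression. By (6.11), the two restricted vectors in each term are supported in half-spaces with gap $H$. So (6.10) and Lemma 11 bound that expression by $(\mathcal A(x)+o(1))\|\hat u\|\,\|\hat v\|$.

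Summing over $\sigma$ and using (6.4), we obtain
$$|\langle fP,Q\rangle|\le\mathcal A(x)\sum_\sigma\|\hat u_\sigma\|\,\|\hat v_\sigma\|+O(\eta)+o(1),\tag{6.12}$$
where $\hat u_\sigma=\mu^{-\sigma}u_\sigma$ and $\hat v_\sigma=\mu^\sigma v_\sigma$.

**Step 3: different diagonals do not add up.** We show that
$$\sum_\sigma\|\hat u_\sigma\|^2\le1+O(\eta)+o(1).\tag{6.13}$$
Define contractions $S_\sigma F=\kappa_\sigma\odot(\mu^{-\sigma}U^{-\sigma}F)$. The cutoff $\kappa_\sigma$ is $1/\ell$-Lipschitz, so its commutator with $\mu^{-\sigma}$ has norm at most $\delta/\ell$. Hence
$$\|\hat u_\sigma-S_\sigma(\sqrt fP)\|=O(\eta)+o(1).$$
The operator $\sum_\sigma S_\sigma^*S_\sigma$ has the same norm as the block matrix $(S_\sigma S_\tau^*)_{\sigma,\tau}$. It therefore suffices to prove $\|S_\sigma S_\tau^*\|=o(1)$ for $\sigma\ne\tau$.

Let $\Delta=\{l:\sigma_l\ne\tau_l\}$. The operator $S_\sigma S_\tau^*$ multiplies termwise by $\kappa_\tau$, then convolves by
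$$\mu^{-\sigma}\mu^\tau\prod_{l\in\Delta}\phi(z_l^{\tau_l}),\tag{6.14}$$
and then multiplies termwise by $\kappa_\sigma$.

Let $\xi(\lambda)$ be the trapezoidal function equal to $1$ for $|\lambda|\le s^{-1/4}$ and to $0$ for $|\lambda|\ge2s^{-1/4}$. Where $\xi\ne1$, we have $|\mu(e^{i\lambda})|\le\pi s^{-1/4}$. By (6.1), the function $\xi(\lambda)\phi(e^{i\lambda})e^{-i\lfloor d\rfloor\lambda}$ has Lipschitz constant $O(s^{3/2})$. Jackson's theorem approximates it uniformly, within $O(s^{-1/4})$, by a trigonometric polynomial of degree at most $s^{7/4}$.

Thus (6.14) is uniformly within $o(1)$ of a polynomial whose spectrum lies within $O(s^{7/4})$ of $d\tau_\Delta$. Here $\tau_\Delta$ is $\tau$ with its coordinates outside $\Delta$ set to zero.

If $\kappa_\tau(a)\ne0$, then $a=j-d\tau+O(\ell)$ for some $j\in E'$. Since $\Delta\neq\emptyset$,
$$|a+d\tau_\Delta-j|\le d\sqrt{N-1}+O(\ell).$$
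On the other hand, every point of $\operatorname{supp}\kappa_\sigma$ is at distance at least $h-O(\ell)=d\sqrt N-O(\ell)$ from $j$. The difference is of order $s^2\gg s^{7/4}$. So convolution by the approximating polynomial cannot carry $\operatorname{supp}\kappa_\tau$ to $\operatorname{supp}\kappa_\sigma$. This proves (6.13).

Exchanging $E$ and $E'$ gives the same bound for $\sum_\sigma\|\hat v_\sigma\|^2$. Then (6.12) and the Cauchy–Schwarz inequality yield
$$\limsup_{s\to\infty}\rho_s(\infty,\infty;h)\le\mathcal A(x)+Ce^{-M}.$$
Let $M\to\infty$ and apply Lemma 1. ∎

### 6.5. Proof of Corollary 5

1. We always have $\alpha_s\le1/4$. By Theorem 4 and $\mathcal A(-\infty)=1$, the coefficient tends to $1/4$ at $h=(1-\varepsilon)\sqrt Nd$. By (3.1), $h^\theta\alpha_s\to0$ uniformly for $h\ge(1+\varepsilon)\sqrt Nd$.

2. The upper bound follows from part 1. The lower bound follows from Theorem 3 with $x=0$.

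3. Distances $h\le s$ contribute $O(s^\theta)$ to $C_s$. So do distances $h\ge2s\sqrt{m+m'}$, by Theorem 2(i). In the remaining range, $\chi\ge(h/2s)^{2\beta}$, and the contribution is at most
$$Cs^{2\beta}\sup_{h\ge s}h^{\theta-2\beta}\alpha_s(\infty,\infty;h).$$
This is $O(s^\theta)$ if $\theta\le2\beta$, and $O(s^{2\theta-2\beta})$ otherwise by part 1.

   Two single sites at distance $\lceil s\rceil$ give $C_s\ge cs^\theta$. Now let $\theta>2\beta$. For every sequence $m=m'\to\infty$ with $m=o(s^2)$, Theorem 2(ii) gives
$$C_s\ge c\,s^{2\theta-2\beta}(m/s^2)^{\theta/2-\beta}$$
for large $s$, where $c>0$ does not depend on the sequence. The ratio $m/s^2$ may tend to $0$ arbitrarily slowly. Hence $C_s/s^{2\theta-2\beta}$ cannot tend to $0$ along a subsequence. ∎
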